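# Quadratic Lower Bounds for Lloyd's Algorithm on the Line

Claude

*Autonomous unpublished manuscript*

## Abstract

Lloyd's algorithm is the standard heuristic for $k$-means clustering and scalar quantization. It can take exponentially many iterations in the plane, but the best published lower bound for $n$ points on the line has been $\Omega(n)$ since 2003. We show that the worst case on the line is not linear. There are sets of $n$ unit-weight points on which the algorithm takes $\Omega(n^2)$ iterations. For weighted points, five centers can already require $\Omega(n^{5/4})$ iterations, and $O(\log(1/\delta))$ centers can require $\Omega(n^{2-\delta})$. None of these runs has a tie or an empty cluster. The proofs use an elementary boundary-term formula for centroids. It lets us prescribe how each cell boundary responds to its neighbours while keeping the centroids almost linear in the boundaries.

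## 1 Introduction

A distribution on the line is often summarized by cutting it into $k$ cells and storing their masses and means. Lloyd's algorithm improves such a summary by moving each cut to the midpoint of the two adjacent means, and repeats until nothing changes (Max, 1960; Lloyd, 1982). A single iteration is cheap, so the cost is governed by the number of iterations.

Dasgupta (2003) posed the problem of bounding this number. On the line he gave an upper bound of $O(n)$ for $k\le4$ and a lower bound of $\Omega(n)$, leaving larger $k$ open. Later work produced superpolynomial examples in high dimension and exponential ones in the plane. As Manthey and van Rhijn (2024) observe, all known nontrivial lower bounds need at least two dimensions. It has thus remained open whether $O(n)$ iterations always suffice on the line.

We answer this question negatively. Our centroid formula (Lemma 1) is a simple case of a step in the analysis of centroid sketches by Akbari, Liu, Hamm and Kolouri (2026). They show that when a residual with zero mean on one partition is tested against a different partition, only boundary values of its primitive remain. They use this to certify distances, whereas we use it to estimate the centroids of our inputs. We add to a linear quantile function a residual that encodes a monotone update rule. The residual decides where each cut lands, but it affects the centroids only through small boundary terms. Lloyd's algorithm then simulates a nearest-neighbour automaton of our choosing.

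The remaining difficulty is reuse: in a superlinear run, some points must change cluster many times. We give two mechanisms for this.

- **A quadratic bound for unit weights.** A signal travels back and forth along a row of cuts, shifting the row after each round trip, so that many different cuts cross the same points. This gives $\Omega(n^2)$ iterations with $k=\Theta(n)$ (Theorem 4).
- **Nearly quadratic bounds for fixed $k$.** With $O(N)$ copies of a slow instance at each cut, we run that instance $N^2$ times. Recursion gives $\Omega(n^{2-(3/4)^\ell})$ iterations on $n$ weighted points with $4\ell+1$ centers (Theorem 6). The exponent exceeds one at $k=5$, the first value outside Dasgupta's range.

The boundary identity and the discrete maximum principle used below are elementary and known. The contribution lies in the simulation and in the two automata.

## 2 Related Work

**Iteration bounds on the line.** Besides the results of Dasgupta (2003), Har-Peled and Sadri (2005) gave an $\Omega(n)$ example with two centers. They also proved an $O(n\Delta^2)$ upper bound, where $\Delta$ is the ratio of the largest to the smallest interpoint distance. Blömer et al. (2016) survey these results. The Hartigan–Wong method can take exponentially many steps on the line (Manthey and van Rhijn, 2024). It allows moves that Lloyd's algorithm does not, and that example also chooses the order of the moves.

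**Higher dimensions.** Arthur and Vassilvitskii (2006) proved a $2^{\Omega(\sqrt n)}$ lower bound, and Vattani (2011) proved $2^{\Omega(n)}$ in the plane. We borrow two ideas from these works: outer gadgets that restart an inner instance, and geometric growth of scale. Their gadgets do not lie on a line, where each cell has only two neighbours.

**Scalar quantization and sketches.** Weighted one-dimensional $k$-means can be solved exactly in $O(kn)$ time after sorting (Wu, 1991; Grønlund et al., 2017). Akbari et al. (2026) build their sketches by dynamic programming because Lloyd's algorithm may stop at a suboptimal partition. Theorem 6 shows that it can also be polynomially slower than the exact solver, even with five atoms. The tridiagonal structure of the one-dimensional Lloyd map is familiar from convergence analyses for densities (Du, Emelianenko and Ju, 2006). Our automata resemble driven elastic chains, and our comparison argument is the no-passing principle used for such chains (Middleton, 1992).

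## 3 Lloyd Steps as Boundary Dynamics

**Notation.** An input consists of distinct points $x_1<\dots<x_n$ with positive weights. Lay the weights end to end as intervals of a *mass axis*, and let the quantile function $Q$ equal $x_i$ on the $i$th interval. Masses are not normalized, and the origin of the axis is arbitrary. A partition into $k$ cells is given by cuts $s_0<\dots<s_k$ at endpoints of these intervals. The centroid of a cell $(s,s']$ is
$$b(s,s')=\frac1{s'-s}\int_s^{s'}Q .$$
A *Lloyd step* simultaneously moves every interior cut $s_j$ to the end of the interval of the last point below
$$\tfrac12\bigl(b(s_{j-1},s_j)+b(s_j,s_{j+1})\bigr).$$
This is the usual algorithm, started from the centroids of the first partition.

A *run of length $T$* consists of $T$ consecutive steps, each changing the partition, with no point at a midpoint and no empty cell. Let $T_{\rm u}(n,k)$ be the maximum length of a run with at most $n$ unit-weight points and at most $k$ cells. Define $T_{\rm w}(n,k)$ likewise for arbitrary positive weights. We write $[x]=\lfloor x+\frac12\rfloor$.

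### 3.1 Boundary identity

**Lemma 1 (centroids on a mismatched partition).** *Let $Q$ be locally integrable, let $\kappa\in\mathbb R$, and let $\varphi$ be a primitive of the residual $Q(u)-(u-\kappa)$. Then*
$$\frac1{s'-s}\int_s^{s'}Q=\frac{s+s'}2-\kappa+\frac{\varphi(s')-\varphi(s)}{s'-s}.\tag{1}$$

*Proof.* Integrate $Q(u)=u-\kappa+\varphi'(u)$ over $(s,s']$. ∎

This is the one-cell case of the summation behind Theorem 1 of Akbari et al. (2026). Any interval inside $(s,s']$ on which the residual has mean zero drops out of the last term. In our inputs the numerator stays bounded, while the cells have a large mass $W$. For $\kappa=0$ and cuts $s_j=jW+w_j$, the $j$th midpoint is then
$$jW+\tfrac14(w_{j-1}+2w_j+w_{j+1})+O(1/W).$$
This suggests the following model.

### 3.2 Chains

**Definition 2 (chain).** A *chain* with $K\ge2$ sites consists of nondecreasing functions $F_1,\dots,F_K:\mathbb R\to\mathbb R$ with finite ranges $V_1,\dots,V_K$. Its *size* is $\max_j|V_j|$, and its *states* are the elements of $\prod_jV_j$. Given boundary signals $w_0$ and $w_{K+1}$, a step updates all sites simultaneously by
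$$w_j\leftarrow F_j(m_j),\qquad m_j=w_{j-1}+2w_j+w_{j+1}.\tag{2}$$
We call $m_j$ the *input* of site $j$. In a *free run* both signals are always zero. A *stiff chain* is defined in the same way, except that the coefficient $2$ in $m_1$ and $m_K$ is replaced by some $\Lambda\ge2$.

**Proposition 3 (weighted realization).** *Suppose a stiff chain with $K$ sites and size at most $S$ has a free run whose first $T$ steps all change the state. Then $T_{\rm w}(KS+1,K+1)\ge T$.*

The proof, in Appendix A.1, encodes each $F_j$ near mass $jW$. Each long stretch between these zones is replaced by its centroid, so it costs one point and contributes nothing to the last term of (1).

## 4 Theory

### 4.1 Unit weights

**Theorem 4 (quadratic lower bound).** *There is an absolute constant $C$ such that, for every integer $r\ge1$,*
$$T_{\rm u}(Cr,\,2r+4)\ge2r^2+3r .$$
*In particular, $\max_kT_{\rm u}(n,k)=\Omega(n^2)$.*

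All sites will use one periodic rule, which allows different cuts to use the same points. A site stores a *level* $a\in\mathbb Z$ and a *flag* $f\in\{0,1\}$, encoded as the integer
$$\langle a,f\rangle=100a+o(a)+f\,d(a).$$
Here $o(a)=10$ if $a\equiv3\pmod 4$ and $o(a)=0$ otherwise, while $d(a)=1$ if $3\mid a$ and $d(a)=2$ otherwise. Define thresholds
$$\begin{aligned}
\alpha(a)&=\langle a-5,1\rangle+2\langle a,0\rangle+\langle a+5,0\rangle\in400a+[0,48],\\
\beta(a)&=\langle a-5,1\rangle+2\langle a,1\rangle+\langle a+6,0\rangle\in400a+[100,148],
\end{aligned}$$
and the rule
$$F(m)=\begin{cases}\langle a,0\rangle,&\beta(a-1)\le m<\alpha(a),\\ \langle a,1\rangle,&\alpha(a)\le m<\beta(a).\end{cases}$$
This function is nondecreasing and satisfies $F(m+4800)=F(m)+1200$.

**Lemma 5 (shuttle).** *Let $k=2r+4$. The recurrence (2), with rule $F$ at sites $1,\dots,k-1$ and suitable fixed values $w_0,w_k$, has an integer trajectory whose first $2r^2+3r$ steps all change the state. Throughout these steps, $0<w_{j+1}-w_j\le612$.*

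*Proof.* Consider a site in state $\langle a,f\rangle$ with neighbours $\langle a-g^-,f^-\rangle$ and $\langle a+g^+,f^+\rangle$. Call $g^-,g^+$ its *gaps*. We need the following transitions.

| Row | $(g^-,g^+)$ | Condition | New state |
|---|---|---|---|
| 1 | $(4,4)$ | $a\equiv0\pmod4$ | $\langle a,0\rangle$ |
| 2 | $(6,6)$ | $a\equiv0\pmod6$ | $\langle a,0\rangle$ |
| 3 | $(4,5)$ | $a\equiv0\pmod4$ | $\langle a,1\rangle$ |
| 4 | $(5,5)$ | $f^-=1$ | $\langle a,1\rangle$ |
| 5 | $(5,5)$ | $f^-=f=0$, and either $f^+=0$ or $a+5\equiv0\pmod6$ | $\langle a,0\rangle$ |
| 6 | $(5,6)$ | $f^-=f^+=0$ | $\langle a,1\rangle$ |
| 7 | $(5,6)$ | $f^-=f=1$ and $f^+=0$ | $\langle a+1,0\rangle$ |
| 8 | $(6,5)$ | none | $\langle a,0\rangle$ |
| 9 | $(4,6)$ | none | $\langle a+1,0\rangle$ |

The input is $m=400a+100(g^+-g^-)+e$ with $0\le e\le48$, which gives rows 8 and 9. If $g^+-g^-=0$, only the comparison with $\alpha(a)$ is in doubt. If $g^+-g^-=1$, only the comparison with $\beta(a)$ is in doubt.

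In rows 1–3, none of the three levels is $3$ modulo $4$, so $e\le8$. The relevant threshold contains a term $o=10$: it is $o(a-5)$ in rows 1 and 3, and one of $o(a\pm5)$ in row 2. Hence $m$ is below that threshold.

For gaps $(5,5)$,
$$m-\alpha(a)=(f^--1)d(a-5)+2f\,d(a)+f^+d(a+5).$$
This gives rows 4 and 5, since $6\mid a+5$ implies $d(a+5)=1$ and $d(a-5)=2$. For gaps $(5,6)$ with $f^+=0$,
$$m-\beta(a)=(f^--1)d(a-5)+2(f-1)d(a),$$
which gives rows 6 and 7.

Now call a state *ready with length $\lambda\ge2$* if the following hold.

- Its gaps, from left to right, are some 4s, then $\lambda$ 5s, then some 6s. Write $v_0,\dots,v_\lambda$ for the sites spanned by the 5s, and $v_{-1},v_{\lambda+1}$ for their outer neighbours.
- The level of $v_0$ is divisible by 4, and that of $v_\lambda$ by 6.
- Only $v_\lambda$ is flagged.

Suppose there are at least two 4s and two 6s. We follow one round. Sites with gaps $(4,4)$ or $(6,6)$ stay unchanged, by rows 1 and 2.

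*The flags spread right.* By rows 3–6, after $t\le\lambda$ steps the levels are unchanged, and the flagged sites are $v_0,\dots,v_{t-1}$ and $v_\lambda$.

*The levels rise from right to left.* At step $\lambda+1$, row 7 raises $v_\lambda$ by one level and clears its flag. Suppose that $v_{i+1},\dots,v_\lambda$ have been raised and cleared, where $0\le i<\lambda$. The gap between $v_i$ and $v_{i+1}$ is then 6, and all other gaps between $v_0$ and $v_{\lambda+1}$ are 5. In the next step:

- $v_i$ is raised and cleared, by row 7 if $i\ge1$ and by row 9 if $i=0$;
- $v_0,\dots,v_{i-1}$ are unchanged, by rows 3 and 4;
- $v_{i+1},\dots,v_\lambda$ are unchanged, by rows 8 and 5;
- $v_{\lambda+1}$ keeps its level and is flagged, by row 6.

After $2\lambda+1$ steps, each of which changes the state, the state is ready with length $\lambda+2$. It has one fewer 4 and one fewer 6.

Start with $\lambda=2$, levels $8,13,18$ at $v_0,v_1,v_2$, and $r+1$ gaps of each of the other two kinds. There are $2r+4$ gaps, and $r$ rounds can be completed. They take $\sum_{i=1}^r(4i+1)=2r^2+3r$ steps. The bound on $w_{j+1}-w_j$ holds because all gaps lie in $\{4,5,6\}$. ∎

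The residual that encodes $F$ has a nonzero mean, which would shift every midpoint to the left. We cancel this shift by a slight exponential stretching of the line.

*Proof of Theorem 4.* All implied constants in this proof are absolute.

*Encoding the rule.* For $i\in\mathbb Z$, let $\theta_i=\min\{m\in\mathbb Z:F(m)\ge i\}$. This sequence is nondecreasing, and $\theta_{i+1200}=\theta_i+4800$. Choose a strictly increasing sequence $(y_i)$ with
$$y_{i+1200}=y_i+1200,\qquad \theta_i-\tfrac23\le4y_i\le\theta_i-\tfrac13 .$$
For every integer $m$,
$$y_i\le\frac m4-\frac1{12}\ \text{ if } i\le F(m),\qquad y_i\ge\frac m4+\frac1{12}\ \text{ if } i>F(m).\tag{3}$$

Put $y(u)=y_{\lceil u\rceil}$, and let $\kappa$ be the mean of the periodic function $u-y(u)$. On the interval $(\langle a,0\rangle,\langle a+1,0\rangle]$ we have $y(u)\le\beta(a)/4\le100a+37$, while the mean of $u$ is at least $100a+50$. Hence $\kappa>0$. The residual $y(u)-(u-\kappa)$ has zero mean on every period, so its primitive is bounded.

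*The input.* Let $W$ be a large multiple of $1200$, and put $\gamma=6\kappa/W^2$. To a state $w$ from Lemma 5 associate the cuts $s_j=jW+w_j$, for $0\le j\le k$. Take the unit-weight points
$$x_i=e^{\gamma y_i},\qquad s_0<i\le s_k ,$$
with $x_i$ occupying the masses $(i-1,i]$. Every cell has mass $W+O(1)$.

*The midpoints.* If a random variable $Y$ takes values in an interval of length $O(W)$, Taylor expansion about its mean gives
$$\gamma^{-1}\log\mathbb Ee^{\gamma Y}=\mathbb EY+\frac\gamma2\operatorname{Var}Y+O(\gamma^2W^3),\tag{4}$$
and the last term is $O(1/W)$.

First take $Y=y(U)$, with $U$ uniform on a cell $(s,s']$. Lemma 1 gives $\mathbb EY=(s+s')/2-\kappa+O(1/W)$. Since $Y-U$ is bounded, $\operatorname{Var}Y=W^2/12+O(W)$. The centroid of the cell is therefore $e^{\gamma z}$, where
$$z=\frac{s+s'}2-\frac{3\kappa}4+O(1/W).$$

Next apply (4) to the uniform distribution on the two values $z,z'$ belonging to the cells adjacent to $s_j$. Its variance is $W^2/4+O(W)$, which contributes $3\kappa/4+O(1/W)$. The midpoint of the two centroids is thus $e^{\gamma\zeta_j}$, where
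$$\zeta_j=\frac{s_{j-1}+2s_j+s_{j+1}}4+O(1/W)=jW+\frac{m_j}4+O(1/W).$$

Fix $W$, independently of $r$, so that the last error is less than $1/12$ in absolute value. Since $y_{i+jW}=y_i+jW$, (3) shows that the new cut is exactly $jW+F(m_j)$, with no tie. Lloyd's algorithm therefore follows the trajectory of Lemma 5, and all cells stay nonempty. The number of points is at most $(W+612)(2r+4)$. ∎

### 4.2 A fixed number of centers

**Theorem 6 (fixed $k$).** *For every integer $\ell\ge1$ there is $c_\ell>0$ such that, for all sufficiently large $n$,*
$$T_{\rm w}(n,4\ell+1)\ge c_\ell\,n^{2-(3/4)^\ell}.$$
*In particular, $T_{\rm w}(n,5)=\Omega(n^{5/4})$.*

The recursion uses chains that can be restarted from outside and that signal when they have finished.

**Definition 7 (timer).** A state of a chain is *armed* if $w_1=\min V_1$ and $w_K=\max V_K$. Let $T\ge1$. A chain is a *$T$-timer* if, in the free run from every armed state, the first time with $w_1=\max V_1$ and the first time with $w_K=\min V_K$ are finite, equal, and at least $T$. At that time the timer *rings*.

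The rules are monotone with finite ranges. Hence, for some $B>0$, one step with signals $w_0\le-B$ and $w_{K+1}\ge B$ arms the timer from any state.

We will place small copies of a timer at fixed points of a coarse chain. These fixed points are $N^2$ arithmetic progressions that take only $O(KN)$ values at each site. The next lemma shows that all of them can be visited while the left signal only increases and the right signal only decreases.

**Lemma 8 (monotone steering).** *Let $N\ge K\ge2$, and put*
$$D=8K^2,\qquad R=DKN^2,\qquad\tau=2KR .$$
*There are a chain $G_1,\dots,G_K$ with ranges $\{-R,\dots,R\}$, numbers $\mu_1,\dots,\mu_K$, and, for $0\le r<N^2$, states $z^r$ and integer signals $(\xi_r,\eta_r)$ with the following properties.*

1. *We have $\xi_r=Dr$, and $\eta_r$ is strictly decreasing.*
2. *Under the signals $(\xi_r,\eta_r)$, the state $z^r$ is fixed, and its input at site $j$ is $\mu_jz_j^r$.*
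3. *Each set $Z_j=\{z_j^r:0\le r<N^2\}$ has at most $KN$ elements.*
4. *From any state, $\tau$ steps with signals $(\xi_r-D,\eta_r)$ followed by $\tau$ steps with signals $(\xi_r,\eta_r)$ lead to $z^r$.*

Property 2 permits reuse. At these fixed points the input of a site depends only on its own value, so one copy of a rule serves every fixed point through that value. The proof is in Appendix A.2.

**Proposition 9 (amplification).** *Suppose there is a $T$-timer with $K$ sites and size at most $S$, and let $N\ge K$. Then there are*

(a) *an $N^2T$-timer with $K+4$ sites, and*

(b) *a stiff chain with $K+2$ sites that has a free run whose first $N^2T$ steps all change the state.*

*Both have size at most $KNS+C_KN^4$, where $C_K$ depends only on $K$.*

The added sites generate the signals of Lemma 8 and pause at each fixed point until the timer rings. Details are in Appendix A.3.

*Proof of Theorem 6.* Put $e_i=2-(3/4)^i$. We claim that, for every $i\ge0$ and all large $S$, there is a $T$-timer with $4i+2$ sites, size at most $S$, and $T=\Omega_i(S^{e_i})$.

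For $i=0$, let $F_1(m)$ be $[m]+1$ clipped to $[0,S-1]$, and let $F_2(m)=-F_1(-m)$. The only armed state is $(0,0)$, and its free run is $(t,-t)$ for $t\le S-1$. This is an $(S-1)$-timer.

For the induction step, put $K=4i+2$ and $N=\lfloor(S/(2C_K))^{1/4}\rfloor$. Apply Proposition 9(a) to the timer supplied by the induction hypothesis for size $\lfloor S/(2KN)\rfloor=\Theta_i(S^{3/4})$. The result has size at most $S$, and its exponent is $\frac12+\frac34e_i=e_{i+1}$.

In the last step, from $i=\ell-1$ to $\ell$, use part (b) instead. This gives a stiff chain with $4\ell$ sites, size at most $S$, and $\Omega_\ell(S^{e_\ell})$ changing steps. Apply Proposition 3 with $S=\lfloor(n-1)/(4\ell)\rfloor$. ∎

## 5 Conclusion

Lloyd's algorithm does not always stop after linearly many iterations on the line. It can take quadratically many on unit-weight points, and nearly quadratically many on weighted points with a fixed number of centers. Both results follow from separating the effect of a residual on the cuts from its effect on the centroids.

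The examples use adversarial initial partitions, and we have not optimized their constants. The first needs $k=\Theta(n)$ and exponential spread, and the second needs unequal weights. We do not decide whether a superlinear run exists with both unit weights and a fixed $k\ge5$.

## Appendix A. Proofs

### A.1 Proof of Proposition 3

Implied constants here depend on the chain and the run, but not on $W$. Write $\underline v_j=\min V_j$ and $\overline v_j=\max V_j$.

Site $j$ receives finitely many inputs during the $T$ steps. For each $v\in V_j\setminus\{\underline v_j\}$, choose a threshold $\theta_{j,v}$, different from all these inputs, such that each of them satisfies
$$m>\theta_{j,v}\iff F_j(m)\ge v .$$
The admissible thresholds form an open interval, namely a component of the complement of the finite set of inputs. These components are weakly ordered by $v$, so we may take $\theta_{j,v}$ strictly increasing in $v$.

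Define the quantile function as follows.

- On the *zone* $(jW+\underline v_j,\ jW+\overline v_j]$, put $Q(jW+u)=jW+\theta_{j,v}/4$ for $u\in(v^-,v]$, where $v^-$ precedes $v$ in $V_j$.
- On the interval between two consecutive zones, let $Q$ equal the midpoint of that interval.
- Before the first zone, put a point of weight $W/(\Lambda-1)$ at $W/2+(\Lambda-1)\underline v_1/2$.
- After the last zone, put a point of the same weight at $KW+W/2+(\Lambda-1)\overline v_K/2$.

For large $W$ the points are distinct and in increasing order. There are at most $K(S-1)+K+1=KS+1$ of them.

Associate to a state $w$ the interior cuts $s_j=jW+w_j$. The residual $Q(u)-u$ is bounded on the zones, which have bounded length. It has zero mean between consecutive zones. Lemma 1 therefore gives
$$b(s_j,s_{j+1})=jW+\frac W2+\frac{w_j+w_{j+1}}2+O(1/W),\qquad1\le j<K .$$
The first cell consists of the first point and of mass $w_1-\underline v_1$ at distance $W/2+O(1)$ to its right. The last cell is symmetric. Their centroids are
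$$\frac W2+\frac{(\Lambda-1)w_1}2+O(1/W)\quad\text{and}\quad KW+\frac W2+\frac{(\Lambda-1)w_K}2+O(1/W).$$
Thus the $j$th midpoint is $jW+m_j/4+O(1/W)$, where $m_j$ is the input in the stiff chain.

Take $W$ large enough for the finitely many states of the run. Points outside zone $j$ are at distance at least $W/2-O(1)$ from this midpoint. The zone point indexed by $v$ lies below it exactly when $v\le F_j(m_j)$, and there is no tie. The new cut is therefore $jW+F_j(m_j)$. Every cell retains its point outside the zones, so no cell becomes empty. ∎

### A.2 Proof of Lemma 8

**The chain.** Put $c_1=1+1/N$, $c_K=1-1/(4N)$, and $c_j=2$ for $1<j<K$. Let $\mu_j=c_j+2\le4$, and let $G_j(m)$ be $\lceil m/\mu_j\rceil$ clipped to $[-R,R]$.

Let $L$ be the $K\times K$ tridiagonal matrix with diagonal $(c_j)$ and off-diagonal entries $-1$. Under signals $(\xi,\eta)$,
$$\mu_jw_j-m_j=(Lw-\xi\mathbf e_1-\eta\mathbf e_K)_j.\tag{5}$$
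For an arithmetic progression $z_j=g+(j-1)h$, direct calculation gives
$$Lz=\Bigl(\frac gN-h\Bigr)\mathbf e_1+\Bigl(h-\frac{z_K}{4N}\Bigr)\mathbf e_K.\tag{6}$$

Write $r=qN+p$ with $0\le p,q<N$, and define
$$z_j^r=DN\bigl(p-(j-1)q\bigr),\qquad\xi_r=Dr,\qquad\eta_r=-2K^2\bigl(p+(4N-K+1)q\bigr).$$
By (6), $Lz^r=\xi_r\mathbf e_1+\eta_r\mathbf e_K$. Also $|z_j^r|\le R-DN$, so (5) gives property 2. Property 1 holds because $4N-K+1>N-1$. Property 3 holds because $p-(j-1)q$ takes at most $j(N-1)+1$ values.

**A maximum principle.** We claim that if $(Le)_j\le0$ at every index with $e_j>0$, then $e\le0$.

Let $v_j=1+(j-1)/(2N)\in[1,3/2]$. By (6), $Lv\ge0$ and $(Lv)_1>0$. Suppose $t=\max_je_j/v_j>0$, and let $j$ be the least maximizing index. The vector $d=tv-e$ is nonnegative and $d_j=0$. Hence $(Ld)_j\le0$, strictly if $j>1$. On the other hand, $(Ld)_j\ge t(Lv)_j\ge0$, strictly if $j=1$. This contradiction proves the claim.

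**The first $\tau$ steps.** For fixed signals, the update preserves the coordinatewise order. The trajectory from $(R,\dots,R)$ is nonincreasing and integral. Within $2KR=\tau$ steps it reaches a fixed point $\overline w$, and it dominates every other trajectory.

Take the signals $(\xi_r-D,\eta_r)$. If $\overline w_j>-R$, then $\overline w_j\le\lceil m_j/\mu_j\rceil$, so (5) gives
$$\bigl(L(\overline w-z^r)\bigr)_j\le4-D\,\mathbf 1_{j=1}.$$
Let $\psi_j=-2(K+1-j)^2$. Then $(L\psi)_j\ge4$ for $j>1$, and $(L\psi)_1\ge-4K^2\ge4-D$.

Put $e=\overline w-z^r-\psi$. Wherever $e_j>0$, we have $\overline w_j>-R+DN-2K^2>-R$, and therefore $(Le)_j\le0$. The maximum principle gives $\overline w\le z^r+\psi\le z^r$. After the first $\tau$ steps, every trajectory is thus at most $z^r$.

**The next $\tau$ steps.** Under the signals $(\xi_r,\eta_r)$, the state $z^r$ is fixed. The trajectory from $(-R,\dots,-R)$ is nondecreasing and reaches a fixed point $\underline w\le z^r$ within $\tau$ steps. Since $\underline w_j<R$, we have $\underline w_j\ge m_j/\mu_j$ for every $j$. By (5), $L(z^r-\underline w)\le0$, so the maximum principle gives $\underline w=z^r$.

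Any trajectory that starts at or below $z^r$ stays between this trajectory and $z^r$. This proves property 4. ∎

### A.3 Proof of Proposition 9

Let the timer have rules $F_j$, ranges $V_j$ and arming constant $B$. Take the objects of Lemma 8. Choose $\varepsilon>0$ so that $1/(8\varepsilon)\ge B$ and $\varepsilon|v|\le1/16$ for all $v\in\bigcup_jV_j$.

**Inner sites.** For $1\le j\le K$ and $m\in\mathbb R$, put $a=G_j([m])$ and
$$\widetilde F_j(m)=\begin{cases}a+\varepsilon F_j\bigl((m-\mu_ja)/\varepsilon\bigr),&a\in Z_j,\\ a,&a\notin Z_j.\end{cases}$$
This function is nondecreasing on each level set of $a$. An increase of $a$ is at least $1$, while the added term has absolute value at most $1/16$. Hence $\widetilde F_j$ is nondecreasing. It takes at most $KNS+2R+1$ values.

Suppose both signals to the inner sites are within $1/4$ of integers. Each input then differs from the input computed with rounded values by at most $1/4+3/16<1/2$. This has two consequences.

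(i) The rounded state evolves by the chain $G$ under the rounded signals.

(ii) Suppose the rounded state is $z^r$ and the signals $(\sigma,\sigma')$ round to $(\xi_r,\eta_r)$. Then the state is $z^r+\varepsilon u$, where $u$ is a state of the timer. By property 2, the rounded state stays fixed, and $u$ evolves by the timer under the signals $(\sigma-\xi_r)/\varepsilon$ and $(\sigma'-\eta_r)/\varepsilon$.

**The schedule.** Let $J=(1/8,1/4)$. Form a list of signal pairs $(\sigma_i,\sigma_i')$, $0\le i\le I$, by concatenating the following blocks for $r=0,\dots,N^2-1$:

- $\tau$ pairs in $(\xi_r-D+J)\times(\eta_r+J)$;
- $\tau+1$ pairs in $(\xi_r-J)\times(\eta_r+J)$;
- the *waiting pair* $(\xi_r,\eta_r)$.

End the list with $(\xi_r+\frac14,\eta_r-\frac14)$ for $r=N^2-1$. By property 1, we can choose $\sigma_i$ strictly increasing and $\sigma_i'$ strictly decreasing. After a waiting pair, both coordinates change by more than $1/8$. Also $I=N^2(2\tau+2)=O_K(N^4)$.

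Suppose the pairs of block $r$ are presented at consecutive steps, starting from any inner state. By (i) and property 4, the first $2\tau$ pairs bring the rounded state to $z^r$. By (ii), the next pair arms the timer. While the waiting pair is held, the timer runs freely. After at least $T$ steps, $w_1$ and $w_K$ reach
$$\rho_r=z_1^r+\varepsilon\max V_1\qquad\text{and}\qquad\rho_r'=z_K^r+\varepsilon\min V_K,$$
simultaneously and for the first time since arming.

It remains to add sites that present the list and wait for these values. We describe the left side. For the right side, apply the same construction to $-\sigma_i'$ and $-\rho_r'$, and replace each resulting rule $E$ by $m\mapsto-E(-m)$. At a waiting index, $r$ denotes the block containing it.

**Part (a).** Add an outer *counter* with value $P$, and a *relay* with value $A$ between the counter and inner site 1. Choose
$$H>2\Bigl(2\max_i\max\{|\sigma_i|,|\sigma_i'|\}+R+2\Bigr).$$

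- *Counter.* On input $m$, let $i$ be $[m/(2H)]$ clipped to $[-1,I]$. If $i$ is a waiting index and $m-2Hi\le\sigma_i$, output $Hi$. Otherwise output $H\min\{i+1,I\}$.
- *Relay.* On input $m$, let $i$ be $[m/H]$ clipped to $[0,I]$. If $i$ is a waiting index and $m-Hi\ge2\sigma_i+\rho_r$, output $\sigma_i+1/8$. Otherwise output $\sigma_i$.

Both rules are nondecreasing and take $O(I)$ values. The counter has minimum $0$ and maximum $HI$. In a free run the two inputs are $2P+A$ and $P+2A+w_1$. By the choice of $H$, both sites decode the index $i$ whenever $P=Hi$.

Start from any armed state of the enlarged chain, so that both counters are zero. At nonwaiting indices the counters advance once per step, and the relays display the corresponding pairs one step later.

When a counter first reaches a waiting index $i$, the inner sites have processed the first $2\tau$ pairs of the block. Thus $w_1\le\rho_r$ and $A=\sigma_{i-1}<\sigma_i$. At the next step the counter stays, the relay displays $\sigma_i$, and the timer is armed. The same holds on the right.

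The counters and relays now remain unchanged until the timer rings, say at time $t$. Both relays move by $1/8$ at time $t+1$, and both counters advance at time $t+2$. The next block, if there is one, is displayed from time $t+3$. Changes to the inner state in between are harmless, because a block works from any state.

The two counters therefore first reach $HI$ and $-HI$ at the same finite time, which is at least $N^2T$. The enlarged chain is an $N^2T$-timer.

**Part (b).** Add a single site on each side. In a free run of a stiff chain, the left site has value $A$ and input $\Lambda A+w_1$. Choose $\Lambda\ge2$ so that all consecutive differences in both lists exceed $2(R+1)/\Lambda$ in absolute value.

On input $m$, let $i$ be the index for which $\Lambda\sigma_i$ is nearest to $m$, taking the larger index in a tie. If $i$ is a waiting index and $m-\Lambda\sigma_i<\rho_r$, output $\sigma_i$. Otherwise output $\sigma_{\min\{i+1,I\}}$. To include $\sigma_0$ in the range, override this rule by the output $\sigma_0$ when $m<\Lambda\sigma_0-R-1$. The resulting rule is nondecreasing.

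Since $|w_1|<R+1$, the site decodes $i$ whenever $A=\sigma_i$, and the override is never used. Started at $(\sigma_0,\sigma_0')$, the two added sites present the list in step and hold each waiting pair until the timer rings. They first reach the last pair at a finite time that is at least $N^2T$. Every step before then changes the state, since a free run that reaches a fixed point stays there.

In both parts, the inner sites have at most $KNS+2R+1$ values and the added sites have $O(I)$ values. The size is therefore at most $KNS+C_KN^4$. ∎
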